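\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}

\begin{document}
\title{A short proof of uniform consistency in the network Poisson model with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The network Poisson model describes a weighted directed graph on $n$ nodes through a node parameter $\bs\theta$ of dimension $2n-1$ and a regression coefficient $\bs\gamma$ of fixed dimension. The main theorem of Xu and Wang (2021) says that the maximum likelihood estimator (MLE) exists with high probability and has $\ell_\infty$-errors of order $(\log n/n)^{1/2}$ for $\bs\theta$ and $\log n/n$ for $\bs\gamma$, apart from factors that depend on the true parameter. Their proof uses two nested Newton iterations and an approximate inverse of the Fisher information. We give a short, self-contained proof that uses neither. It rests on an averaging inequality, a Chernoff bound and an exact identity for the log-likelihood around the linearized estimator. The hypotheses become weaker and both error bounds become smaller; in particular, the logarithm disappears from the rate for $\bs\gamma$. The same estimates give the asymptotic normality of the MLE and show that the bias term stated by Xu and Wang should be zero.
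\end{abstract}

\noindent\textbf{Key words}: Asymptotic normality; Consistency; Convexity; Maximum likelihood estimator; Weighted directed networks.

\section{Introduction}

\subsection{Background}

Network data often consist of counts, such as the number of messages that one employee sends to another. A model for such data has to allow some nodes to be far more active than others, and it has to allow the counts to depend on observed attributes. The first requirement is usually met by giving every node its own parameters. The dimension then grows with the network, and classical likelihood theory no longer applies.

For binary networks without covariates, the basic results are the uniform consistency of the MLE in the $\beta$-model [\cite{CDS}], its central limit theorem [\cite{YX}] and their directed versions [\cite{YLZ}]. \cite{Graham} and \cite{YJFL} added covariates. In econometrics, \cite{FW} developed expansions for nonlinear panels with two sets of fixed effects, including Poisson panels.

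\cite{XW} studied the unrestricted MLE for directed networks with Poisson weights, allowing the true parameters to diverge. They prove consistency in two stages. A Newton iteration first solves for the node parameters at each value of the regression coefficient. A second Newton iteration then solves the profiled score equation. This requires the Newton--Kantorovich theorem, an entrywise approximation to the inverse information matrix from \cite{YLZ}, a Lipschitz bound for the profiled Jacobian and an expansion of the profiled score, with the supporting lemmas proved in a supplement. The two-stage method is also used by \cite{WZY} for undirected networks and by \cite{WWY} for bipartite networks. The purpose of this paper is to prove the theorem of Xu and Wang without any of these steps.

\subsection{The Model}

Let $a_{ij}$ be the weight of the edge from node $i$ to node $j$, for $1\le i\ne j\le n$ and $n\ge4$. The out-degrees are $d_i=\sum_{j\ne i}a_{ij}$ and the in-degrees are $b_j=\sum_{i\ne j}a_{ij}$. Each edge carries a covariate $Z_{ij}\in\R^p$, which we treat as nonrandom. In the \emph{network Poisson model} the weights are independent and
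\begin{equation}\label{model}
a_{ij}\sim\mathrm{Poisson}(e^{\pi_{ij}}),\qquad \pi_{ij}=\mu+\alpha_i+\beta_j+Z_{ij}^\top\bs\gamma .
\end{equation}

We measure errors in the norm given by the Fisher information. When the parameters are bounded, a vector of length one in this norm has node coordinates of size $O(n^{-1/2})$ and regression coordinates of size $O(n^{-1})$. The MLE lies at distance about $n^{1/2}$ from the truth, which is too far for these facts to give uniform consistency. It lies at distance $O_p(1)$, however, from the point reached by one Newton step from the truth. Convexity proves this in a few lines, together with the existence of the MLE. That point is linear in the data, so a Chernoff bound controls its coordinates, and both rates follow at once.

The ingredients have earlier sources. Trapping the minimizer of a convex function in a ball is standard; see \cite{HP} and, for Poisson regression, \cite{LR}. Linearization of estimators in growing dimension goes back at least to \cite{Haberman}, \cite{Portnoy} and \cite{Mammen}, and Mammen works, as we do, with the largest leverage. The closest recent argument that we know is that of \cite{HLX} for the Bradley--Terry model without covariates. They also start from a single Newton step. To cover general comparison graphs, they control the remainder by a surrogate likelihood and an $\ell_1$ estimate for electrical potentials. Our observation is that in model \eqref{model} the Cauchy--Schwarz inequality is enough, for the node parameters and the regression coefficient together.

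Section \ref{sec:mle} sets up the likelihood and Section \ref{sec:main} states the results. Section \ref{sec:example} computes an example, and Section \ref{sec:discussion} is a brief discussion. Complete proofs are in the Appendix; the whole consistency proof is Section \ref{sec:proof1}.

\section{Maximum Likelihood Estimation}\label{sec:mle}

As in \cite{XW}, we identify the model by $\mu=\beta_n=0$ and write
$\bs\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})^\top$. The MLE $(\widehat{\bs\theta},\widehat{\bs\gamma})$ maximizes
\[
\ell(\bs\theta,\bs\gamma)=\sum_{i\ne j}\big(a_{ij}\pi_{ij}-e^{\pi_{ij}}\big)
\]
over all of $\R^m$, where $m=2n-1+p$. A star marks the true parameter. Put
\[
u_{ij}=e^{\pi^*_{ij}},\qquad \xi_{ij}=a_{ij}-u_{ij},\qquad r(t)=e^t-1-t .
\]
A displacement $v=(x_1,\dots,x_n,y_1,\dots,y_{n-1},g^\top)^\top\in\R^m$ of the parameter changes $\pi_{ij}$ by
\[
v_{ij}:=x_i+y_j+Z_{ij}^\top g=:X_{ij}^\top v,\qquad\text{where } y_n=0 .
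\]
We use this double subscript for every vector in $\R^m$. The loss in log-likelihood on moving from the true parameter by $v$ is
\begin{equation}\label{eq:L}
L(v)=\sum_{i\ne j}\big\{u_{ij}\,r(v_{ij})-\xi_{ij}v_{ij}\big\}.
\end{equation}
Thus the MLE exists exactly when the convex function $L$ has a minimizer, and that minimizer is the estimation error $\widehat\delta=(\widehat{\bs\theta}-\bs\theta^*,\widehat{\bs\gamma}-\bs\gamma^*)$.

\section{Theoretical Properties}\label{sec:main}

\emph{Notations}. A sum without indices runs over all edges $(i,j)$, $i\neq j$. We set $u_{ii}=0$, $u_{i\cdot}=\sum_ju_{ij}$ and $u_{\cdot j}=\sum_iu_{ij}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We write $f\lesssim h$ if $f\le Kh$ for a constant $K$ that depends neither on $n$ nor on the node indices. Let $\rho_n$ be any number with $\max_{i\ne j}|\pi_{ij}^*|\le\rho_n$. The Fisher information at the true parameter and the information for $\bs\gamma$ are
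\[
J=\sum u_{ij}X_{ij}X_{ij}^\top=\begin{pmatrix}V&V_{\theta\gamma}\\ V_{\theta\gamma}^\top&V_{\gamma\gamma}\end{pmatrix},
\qquad H=V_{\gamma\gamma}-V_{\theta\gamma}^\top V^{-1}V_{\theta\gamma}.
\]
Here $V$ is positive definite: if $x_i+y_j=0$ for all $i\ne j$, then all the $y_j$ equal $y_n=0$, and hence all the $x_i$ vanish. Finally, let
\[
\|v\|^2=v^\top Jv=\sum u_{ij}v_{ij}^2 .
\]
Two assumptions are in force throughout.

\begin{assumption}
The dimension $p$ is fixed, and $\max_{i\neq j}\|Z_{ij}\|_\infty\le q$ for a constant $q$.
\end{assumption}

\begin{assumption}\label{ass:H}
The matrix $H$ is positive definite and $\|H^{-1}\|_\infty\le\kappa_n/n^2$.
\end{assumption}

\cite{XW} make the same assumptions, but they impose the second on a whole neighborhood of $\bs\theta^*$. Their $\rho_n$ is a particular upper bound for $\max|\pi^*_{ij}|$. Their $\rho_n$ and $\kappa_n$ are therefore admissible here. Since no eigenvalue of $H^{-1}$ exceeds $\|H^{-1}\|_\infty$,
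\begin{equation}\label{eq:kappa}
n^2/\kappa_n\le\lambda_{\min}(H)\le (V_{\gamma\gamma})_{11}\le q^2n^2e^{\rho_n},
\qquad\text{so that}\qquad \kappa_ne^{\rho_n}\ge q^{-2}.
\end{equation}

\subsection{Consistency}

\begin{theorem}\label{thm:con}
Suppose that $e^{\rho_n}=o(n^{1/2}/\log n)$ and $\kappa_n=O(n)$. Then the MLE exists with probability $1-O(n^{-2})$, it is unique whenever it exists, and
\begin{align*}
\|\widehat{\bs\gamma}-\bs\gamma^*\|_\infty&=O_p\Big(\frac{\sqrt{\kappa_ne^{\rho_n}}}{n}\Big)=o_p(1),\\
\|\widehat{\bs\theta}-\bs\theta^*\|_\infty&=O_p\Big(\sqrt{\frac{e^{\rho_n}\log n}{n}}+\frac{e^{\rho_n}}{\sqrt n}\Big)=o_p(1).
\end{align*}
\end{theorem}

This contains the main theorem of Xu and Wang.

\begin{corollary}[Theorem 1 of \cite{XW}]\label{cor:XW}
Suppose that $\kappa_n^2e^{40\rho_n}=o(n/\log n)$. Then the MLE exists with probability $1-O(1/n)$, it is unique whenever it exists, and
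\[
\|\widehat{\bs\gamma}-\bs\gamma^*\|_\infty=O_p\Big(\frac{\kappa_ne^{21\rho_n}\log n}{n}\Big),\qquad
\|\widehat{\bs\theta}-\bs\theta^*\|_\infty=O_p\Big(e^{7\rho_n}\sqrt{\frac{\log n}{n}}\Big).
\]
Both errors are $o_p(1)$.
\end{corollary}

Indeed, the hypothesis gives $\kappa_n=o(n^{1/2})$ and, by \eqref{eq:kappa}, $e^{38\rho_n}=o(n)$. So Theorem \ref{thm:con} applies. Its bound for $\widehat{\bs\theta}$ plainly implies the one above, and its bound for $\widehat{\bs\gamma}$ does so because $\sqrt{\kappa_ne^{\rho_n}}\le q\kappa_ne^{\rho_n}$.

\subsection{Asymptotic normality of $\widehat{\bs\theta}$ and $\widehat{\bs\gamma}$}

The estimates behind Theorem \ref{thm:con} also give the limit laws, under the single condition
\begin{equation}\label{eq:cond}
\kappa_ne^{10\rho_n}=o\big(n/(\log n)^6\big).
\end{equation}
Let $S_k=\mathrm{diag}(1/u_{1\cdot},\dots,1/u_{k\cdot})+\mathbf 1\mathbf 1^\top/u_{\cdot n}$, where $\mathbf 1\in\R^k$ is the vector of ones.

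\begin{theorem}\label{thm:theta}
Under \eqref{eq:cond}, for each fixed $k$,
\[
S_k^{-1/2}\big(\widehat\theta_1-\theta_1^*,\dots,\widehat\theta_k-\theta_k^*\big)^\top\xrightarrow{d}\mathcal N(0,\mathbf I_k).
\]
\end{theorem}

\begin{remark}
The matrix $S_k$ is the covariance matrix in Theorem 2 of \cite{XW}. The hypothesis of that theorem, $\kappa_ne^{23\rho_n}=o(n^{1/2}/\log n)$, implies \eqref{eq:cond}.
\end{remark}

\begin{theorem}\label{thm:gamma}
Under \eqref{eq:cond}, $H^{1/2}(\widehat{\bs\gamma}-\bs\gamma^*)\xrightarrow{d}\mathcal N(0,\mathbf I_p)$.
\end{theorem}

\begin{remark}\label{rem:bias}
Let $N=n(n-1)$. Theorem 3 of \cite{XW} assumes that $H/N$ tends to an invertible matrix $I_*$ and that $e^{9\rho_n}=o(n^{1/2}/(\log n)^2)$. We may then take $\kappa_n$ bounded, so \eqref{eq:cond} holds and
$N^{1/2}(\widehat{\bs\gamma}-\bs\gamma^*)\xrightarrow{d}\mathcal N(0,I_*^{-1})$.
Xu and Wang state the same covariance, but with mean $I_*^{-1}B_*$, where
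\[
B_*=\lim_{n\to\infty}\frac1{2\sqrt N}\sum_{i\neq j} u_{ij}Z_{ij}\Big(\frac1{u_{i\cdot}}+\frac1{u_{\cdot j}}\Big).
\]
The next section shows that $B_*$ need not vanish, so that statement has to be corrected. The absence of bias agrees with what \cite{FW} found for Poisson panels with strictly exogenous regressors.
\end{remark}

\section{An Example}\label{sec:example}

Take $p=1$, $\bs\theta^*=0$ and $\gamma^*=0$, so that $u_{ij}=1$ on every edge. Let $Z_{ij}=1$ if $j-i$ is congruent modulo $n$ to one of $1,\dots,\lfloor n/2\rfloor$, and let $Z_{ij}=0$ otherwise. Every row and column of $(Z_{ij})_{i\ne j}$ has mean $z_n=\lfloor n/2\rfloor/(n-1)\to1/2$. Hence $Z_{ij}-z_n$ is the residual from regressing the covariate on the node effects, and $H=Nz_n(1-z_n)$. This gives $I_*=1/4$ and $B_*=1/2$, so $I_*^{-1}B_*=2$. By Theorem \ref{thm:gamma}, however, the limit law of $N^{1/2}\widehat\gamma$ is $\mathcal N(0,4)$.

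The difficulty can also be seen without Theorem \ref{thm:gamma}. Adding a constant to every $Z_{ij}$ in this example changes neither $\widehat\gamma$ nor $H$, because the $\alpha_i$ absorb it. Yet it adds that constant to $B_*$.

\section{Discussion}\label{sec:discussion}

The consistency proof uses the network structure only in Lemma \ref{lem:coord}. The rest concerns a general Poisson regression with small leverages. Since Lemma \ref{lem:coord} is an inequality for a quadratic form, the unequal weights $u_{ij}$ can simply be replaced by their lower bound. This is why no approximation to the entries of $V^{-1}$ is needed.

When $\kappa_n=O(n)$, Theorem \ref{thm:con} allows mean edge weights almost as small as $n^{-1/2}\log n$. We do not claim that this threshold, or the exponent in \eqref{eq:cond}, is optimal.

\section{Appendix: Proofs for theorems}

Write $M=e^{\rho_n}$, so that $1/M\le u_{ij}\le M$ on every edge, and let $n$ be large. The ratio $r(t)/t^2=\int_0^1(1-s)e^{st}\,ds$ increases from $1/e$ to $e-2$ on $[-1,1]$. Hence
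\begin{equation}\label{eq:r}
t^2/3\le r(t)\le t^2\qquad(|t|\le1).
\end{equation}

\subsection{Proof of Theorem \ref{thm:con}}\label{sec:proof1}

We use two lemmas, both under the hypotheses of Theorem \ref{thm:con}. The first averages the four-node differencing identity familiar from fixed-effects estimation [e.g., \cite{Graham}].

\begin{lemma}\label{lem:coord}
There is a constant $K$ such that, with $\tau=K\sqrt{M/n}$, every $v=(x,y,g)\in\R^m$ satisfies
\[
\|g\|_2\le\frac{\sqrt{\kappa_n}}{n}\|v\|,\qquad
\max_{i\ne j}\big\{|x_i|,\,|y_j|,\,|v_{ij}|\big\}\le\tau\|v\| .
\]
\end{lemma}

\begin{proof}
For fixed $g$, the minimum of $v^\top Jv$ over $(x,y)$ is $g^\top Hg$. So the first bound follows from \eqref{eq:kappa}. Now fix nodes $i$ and $j$, possibly equal. For distinct $k,l\notin\{i,j\}$,
\[
x_i+y_j=v_{il}+v_{kj}-v_{kl}-(Z_{il}+Z_{kj}-Z_{kl})^\top g .
\]
Average over all such $(k,l)$. Each of $(i,l)$, $(k,j)$ and $(k,l)$ ranges uniformly over a set of at least $n-2$ edges, and $\sum_{k\neq l}v_{kl}^2\le M\|v\|^2$. By the Cauchy--Schwarz inequality and $\kappa_n=O(n)$,
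\[
|x_i+y_j|\le3\sqrt{\frac M{n-2}}\,\|v\|+3q\sqrt p\,\|g\|_2\lesssim\sqrt{\frac Mn}\,\|v\| .
\]
The second bound follows, since $x_i=x_i+y_n$, $y_j=(x_1+y_j)-(x_1+y_n)$ and $v_{ij}=(x_i+y_j)+Z_{ij}^\top g$.
\end{proof}

In particular $J$ is invertible. Define the linearized error $w$ and, for $c\in\R^m$, the dual norm $\sigma(c)$ by
\[
w=J^{-1}\sum\xi_{ij}X_{ij},\qquad \sigma(c)=\max_{\|v\|=1}|c^\top v|=(c^\top J^{-1}c)^{1/2}.
\]

\begin{lemma}\label{lem:tail}
For every nonrandom $c\in\R^m$,
\[
\P\big(|c^\top w|>4\sigma(c)\sqrt{\log n}\big)\le2n^{-4},\qquad \E(c^\top w)^4\le24e\,\sigma(c)^4 .
\]
\end{lemma}

\begin{proof}
We may assume that $\sigma(c)=1$. Then $\phi=J^{-1}c$ has $\|\phi\|=1$, and $Y=c^\top w$ equals $\sum\xi_{ij}\phi_{ij}$. Lemma \ref{lem:coord} gives $|\phi_{ij}|\le\tau$. By the formula for the Poisson moment generating function and \eqref{eq:r},
\begin{equation}\label{eq:mgf}
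\log\E e^{tY}=\sum u_{ij}\,r(t\phi_{ij})\le t^2\qquad(|t|\le1/\tau).
\end{equation}
Since $\tau\sqrt{\log n}\to0$, we may take $t=\pm2\sqrt{\log n}$, and Markov's inequality gives the first claim. For the second, take $t=\pm1$ and use $Y^4\le24\cosh Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:con}]
The map $v\mapsto(v_{ij})$ is injective and $r$ is strictly convex. Hence $L$ is strictly convex, which gives uniqueness. We will show that $L$ has a minimizer within distance $9\Lambda$ of $w$, where
\[
\Lambda=\Big(\sum u_{ij}w_{ij}^4\Big)^{1/2}.
\]

\emph{Step 1: the size of $\Lambda$.}
Put $\sigma_{ij}=\sigma(X_{ij})$. Then $\sigma_{ij}\le\tau$ by Lemma \ref{lem:coord}, and $\sum u_{ij}\sigma_{ij}^2=\mathrm{tr}(J^{-1}J)=m$. Therefore $\sum u_{ij}\sigma_{ij}^4\le\tau^2m\lesssim M$, and Lemma \ref{lem:tail} gives $\E\Lambda^2\lesssim M$. So $\Lambda=O_p(\sqrt M)$.

Let $\mathcal E$ be the event that $|c^\top w|\le4\sigma(c)\sqrt{\log n}$ whenever $c$ is one of the $X_{ij}$ or a coordinate vector. By Lemma \ref{lem:tail}, $\P(\mathcal E)=1-O(n^{-2})$. On $\mathcal E$,
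\begin{equation}\label{eq:event}
\max_{i\ne j}|w_{ij}|\le1,\qquad \Lambda\lesssim\sqrt M\log n,\qquad 9\Lambda<1/\tau ,
\end{equation}
where the last bound follows from the second because $M\log n=o(\sqrt n)$.

\emph{Step 2: convexity.}
By the definition of $w$, $\sum\xi_{ij}v_{ij}=v^\top Jw=\sum u_{ij}w_{ij}v_{ij}$ for all $v$. Insert this in \eqref{eq:L} and use $r(s+t)-r(s)-st=e^sr(t)+r(s)t$. We obtain the identity
\begin{equation}\label{eq:key}
L(w+v)-L(w)=\sum u_{ij}\,e^{w_{ij}}\,r(v_{ij})+\sum u_{ij}\,r(w_{ij})\,v_{ij}.
\end{equation}
Suppose that $\mathcal E$ occurs and $\|v\|\le1/\tau$. Then all $|w_{ij}|$ and $|v_{ij}|$ are at most $1$. By \eqref{eq:r}, the first sum in \eqref{eq:key} is at least $\|v\|^2/(3e)$. By \eqref{eq:r} and the Cauchy--Schwarz inequality, the second is at least $-\Lambda\|v\|$. Thus
\[
L(w+v)-L(w)\ge\|v\|\big(\|v\|/9-\Lambda\big).
\]
Let $v$ minimize the left side over the compact ball $\|v\|\le1/\tau$. The minimum is at most $0$, so $\|v\|\le9\Lambda<1/\tau$. Hence $w+v$ is a local minimizer of $L$, and by convexity a global one. So on $\mathcal E$ the MLE exists and
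\begin{equation}\label{eq:close}
\|\widehat\delta-w\|\le9\Lambda .
\end{equation}

\emph{Step 3: the rates.}
By \eqref{eq:close}, $|c^\top\widehat\delta|\le|c^\top w|+9\sigma(c)\Lambda$ for all $c$. If $c$ selects one of the $p$ coordinates of $\bs\gamma$, then $\sigma(c)\le\sqrt{\kappa_n}/n$ by Lemma \ref{lem:coord} and $c^\top w=O_p(\sigma(c))$ by Lemma \ref{lem:tail}. This gives $\|\widehat{\bs\gamma}-\bs\gamma^*\|_\infty=O_p(\sqrt{\kappa_nM}/n)$. If $c$ selects a coordinate of $\bs\theta$, then $\sigma(c)\le\tau$. So on $\mathcal E$,
\[
\|\widehat{\bs\theta}-\bs\theta^*\|_\infty\le\tau\big(4\sqrt{\log n}+9\Lambda\big)=O_p\Big(\sqrt{\frac{M\log n}n}+\frac M{\sqrt n}\Big).\qedhere
\]
\end{proof}

\begin{remark}
The bounds in Corollary \ref{cor:XW} also hold with fixed constants and probability $1-O(1/n)$. The quadratic form $\|w\|^2$ in the $\xi_{ij}$ has mean $m$. Its variance is $2m+\sum u_{ij}\sigma_{ij}^4=O(n)$, because the fourth cumulant of $\xi_{ij}$ is $u_{ij}$. By Chebyshev's inequality, $\|w\|^2\le2m$ with probability $1-O(1/n)$. If $\mathcal E$ also occurs, then $\Lambda\le\|w\|\max|w_{ij}|\lesssim\sqrt{M\log n}$. Step 3 then bounds the two errors by constant multiples of $\sqrt{\kappa_nM\log n}/n$ and $M\sqrt{\log n/n}$.
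\end{remark}

\subsection{Proof of Theorem \ref{thm:theta}}

From now on assume \eqref{eq:cond}. By \eqref{eq:kappa} it gives $M^9=o(n)$, so the hypotheses of Theorem \ref{thm:con} hold. Since $\tau\to0$ and $r(t)=t^2/2+O(|t|^3)$ near $0$, the sum in \eqref{eq:mgf} tends to $t^2/2$ for each fixed $t$. Hence
\begin{equation}\label{eq:clt}
\sum\xi_{ij}\phi_{ij}\xrightarrow{d}\mathcal N(0,1)\quad\text{for any nonrandom sequence $\phi\in\R^m$ with }\|\phi\|\to1 .
\end{equation}
Write $\widehat\delta=(\widehat x,\widehat y,\widehat g)$, with $\widehat y_n=0$, and set
\[
R_i=\frac{d_i-u_{i\cdot}}{u_{i\cdot}},\quad C_j=\frac{b_j-u_{\cdot j}}{u_{\cdot j}},\quad
\varepsilon=\frac{M\log n}{\sqrt n},\quad \eta=\frac{\kappa_n^{1/2}M^{7/2}(\log n)^2}{n}.
\]
By \eqref{eq:kappa} and \eqref{eq:cond}, $\varepsilon^2\lesssim\eta\lesssim\varepsilon\to0$. We also put
\[
\nu=\max_{i\ne j}\frac{u_{ij}}{u_{i\cdot}u_{\cdot j}}\le\frac{M^3}{(n-1)^2}.
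\]

\begin{lemma}\label{lem:expansion}
With probability $1-O(n^{-2})$, for all $i\ne j$,
\[
|\widehat\delta_{ij}|\lesssim\varepsilon,\qquad\|\widehat g\|_\infty\lesssim\eta,\qquad
|\widehat x_i+\widehat y_j-R_i-C_j|\lesssim\eta .
\]
\end{lemma}

\begin{proof}
Take any nonrandom family of $O(n^2)$ vectors $c$. By Lemma \ref{lem:tail}, \eqref{eq:event} and \eqref{eq:close}, with probability $1-O(n^{-2})$ all of them satisfy
\begin{equation}\label{eq:all}
|c^\top\widehat\delta|\lesssim\sigma(c)\sqrt M\log n .
\end{equation}
Together with Lemma \ref{lem:coord}, this gives the first two claims.

The score equations say that $d_i=\sum_{l\ne i}u_{il}e^{\widehat\delta_{il}}$ and $b_j=\sum_{k\ne j}u_{kj}e^{\widehat\delta_{kj}}$. The one for $j=n$ follows from the others because $\sum_id_i=\sum_jb_j$. On every edge, $e^{\widehat\delta_{kl}}-1=\widehat x_k+\widehat y_l+O(\eta)$ by the first two claims. Hence
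\[
R_i+C_j=\widehat x_i+\widehat y_j+T_{ij}(\widehat\delta)+O(\eta),\qquad
T_{ij}(v):=\sum_{k,l=1}^n\frac{u_{il}u_{kj}}{u_{i\cdot}u_{\cdot j}}(x_k+y_l).
\]
The weights in $T_{ij}$ sum to one and are at most $M^4/(n-1)^2$. Write $x_k+y_l=v_{kl}-Z_{kl}^\top g$ for $k\ne l$, and use $|x_k+y_k|\le2\tau\|v\|$ for $k=l$. Jensen's inequality, Lemma \ref{lem:coord} and \eqref{eq:kappa} give
\[
T_{ij}(v)^2\lesssim\frac{M^4}{n^2}\sum_{k,l=1}^n(x_k+y_l)^2
\lesssim\frac{M^4}{n^2}\,(M+\kappa_n+n\tau^2)\,\|v\|^2\lesssim\frac{\kappa_nM^6}{n^2}\|v\|^2 .
\]
Applying \eqref{eq:all} to the linear forms $T_{ij}$ yields $|T_{ij}(\widehat\delta)|\lesssim\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:theta}]
Lemma \ref{lem:expansion} with $j=n$ gives $\widehat\theta_i-\theta_i^*=R_i+C_n+O_p(\eta)$ for $i\le k$. The eigenvalues of $S_k$ are at least $1/(nM)$, and $\eta\sqrt{nM}\to0$ by \eqref{eq:cond}. So it suffices to find the limit law of $W=S_k^{-1/2}(R_i+C_n)_{i\le k}$.

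The $R_i$ are independent with variances $1/u_{i\cdot}$, the variance of $C_n$ is $1/u_{\cdot n}$, and $0\le\mathrm{Cov}(R_i,C_n)\le\nu=o(1/(nM))$. Thus $\mathrm{Cov}(W)\to\mathbf I_k$. For a fixed unit vector $h\in\R^k$, the variable $h^\top W$ has the form $\sum\xi_{ij}(s_i+t_j)$ with nonrandom $s_i,t_j$. Any array $s_i+t_j$ equals $\phi_{ij}$ for some $\phi\in\R^m$: take $x_i=s_i+t_n$, $y_j=t_j-t_n$ and $g=0$. Here $\|\phi\|^2=\mathrm{Var}(h^\top W)\to1$. The result follows from \eqref{eq:clt} and the Cram\'er--Wold theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gamma}}

\begin{proof}
Fix a unit vector $h\in\R^p$, and let $\phi=J^{-1}c$ with $c=(0,H^{1/2}h)$. The lower right block of $J^{-1}$ is $H^{-1}$, so $\|\phi\|=1$. By the Cauchy--Schwarz inequality, $\sum u_{ij}|\phi_{ij}|\le n\sqrt M$. For every $v=(x,y,g)$,
\begin{equation}\label{eq:orth}
\sum u_{ij}\phi_{ij}v_{ij}=c^\top v=h^\top H^{1/2}g .
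\end{equation}
In particular, $\sum u_{ij}\phi_{ij}(s_i+t_j)=0$ for all numbers $s_i,t_j$. The derivative of $L$ at $\widehat\delta$ in the direction $\phi$ vanishes. By \eqref{eq:orth}, this says that
\[
h^\top H^{1/2}\widehat g=\sum\xi_{ij}\phi_{ij}-\sum u_{ij}\phi_{ij}\,r(\widehat\delta_{ij}).
\]
In view of \eqref{eq:clt} and the Cram\'er--Wold theorem, it remains to show that the last sum is $o_p(1)$.

On the event of Lemma \ref{lem:expansion}, $r(\widehat\delta_{ij})=\frac12(R_i^2+C_j^2)+R_iC_j+O(\varepsilon\eta)$ uniformly over the edges. The error terms contribute
\[
O\big(n\sqrt M\,\varepsilon\eta\big)=O\big(\kappa_n^{1/2}M^5(\log n)^3/\sqrt n\big)=o(1).
\]
The terms $R_i^2+C_j^2$ have the form $s_i+t_j$ and contribute exactly zero, which is why there is no bias. What is left is
\[
\sum u_{ij}\phi_{ij}R_iC_j=\sum_{i\ne j}\psi_{ij}\sum_{l\ne i}\sum_{k\ne j}\xi_{il}\xi_{kj},
\qquad\psi_{ij}=\frac{u_{ij}\phi_{ij}}{u_{i\cdot}u_{\cdot j}}.
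\]
The terms with $(i,l)=(k,j)$ add up to $\sum\psi_{ij}\xi_{ij}^2$, whose expected absolute value is at most $\nu\sum u_{ij}|\phi_{ij}|\le\nu n\sqrt M\to0$. In the other terms, each ordered pair of distinct edges occurs at most once. These products have mean zero, and they are uncorrelated unless they involve the same two edges. The second moment of their sum is therefore at most $2\sum\psi_{ij}^2u_{i\cdot}u_{\cdot j}\le2\nu\|\phi\|^2\to0$.
\end{proof}

\end{document}
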